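# Isomorphisms between spaces of nonlinear n-term approximation in the uniform norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A^\gamma_q$ be the approximation space of order $\gamma$ generated by uniform $n$-term approximation from the scaling functions of a multiresolution analysis (MRA). For $\gamma>1$ and $q=1/\gamma$, results of Dahmen and Petrushev make it a copy of $\ell_q$, whatever the MRA. We show that for $0<\gamma<1$ and $1<q<\infty$ the linear isomorphism type of $A^\gamma_q$ determines the dimension of the domain. For MRAs with nonnegative Hölder bases and a mild geometric regularity, an isomorphism even forces the domains to be quasisymmetric on an open set. Conversely, a quasisymmetric homeomorphism between such domains preserves the spaces for small $\gamma$. For tensor product splines with dilations $a_1\le\dots\le a_d$, the ratios $\log a_i/\log a_1$ are isomorphic invariants, and they are complete invariants for small $\gamma$.

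**Key Words:** Uniform norm approximation, best $n$-term approximation, approximation spaces, isomorphic classification, quasisymmetric maps.

**AMS Subject Classification:** 41A15, 41A65, 46B03, 46B70, 30L10.

## 1 Introduction

Much of the theory of nonlinear approximation consists in replacing function spaces by sequence spaces. Dahmen and Petrushev [5] do this for $n$-term approximation from the scaling functions of a general MRA. They identify the approximation space $A^\gamma_\tau(L_p)$, $1/\tau=\gamma+1/p$, with a B-space [5, Theorem 4.4]. For $p>1$ the B-space is complemented in $\ell_\tau$ [5, Theorem 3.3], hence isomorphic to $\ell_\tau$ [1, 14]. Its isomorphism type therefore retains no trace of the domain or the mesh.

For $p<\infty$ this identification holds at all rates. In the uniform norm, where terms from different levels pile up, it is established only for $\gamma>1$. The “Push-the-Error” algorithm [5, 7, 9] also attains the rates $\gamma<1$, but the corresponding spaces are described only by interpolation:
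$$A^\gamma_q=(C(\Omega),\mathcal B^1_1)_{\gamma,q}.$$
Up to isomorphism, neither endpoint depends on the MRA. The first is $C[0,1]$ by Milutin’s theorem [1], and the second is $\ell_1$.

We ask whether the spaces in between are also independent of the MRA. Is there one model space for slow uniform approximation, reached by a linear transform that need not be local or multilevel? The answer is no. For $0<\gamma<1$ and $1<q<\infty$ we prove the following.

(i) The isomorphism type of $A^\gamma_q$ determines the dimension $d$ of the domain. The space is not isomorphic to a complemented subspace of its analogue on the binary tree, and it embeds in no Banach space with an unconditional basis.

(ii) For regular MRAs (§2.2), an isomorphism yields a quasisymmetric embedding of an open part of one domain into the other. Conversely, a quasisymmetric homeomorphism of the domains yields an isomorphism for small $\gamma$.

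(iii) For tensor product splines this gives a classification, complete for small $\gamma$. In particular, the square alone carries infinitely many nonisomorphic spaces with the same $\gamma$ and $q$.

The mechanism is piling up itself. When $\gamma<1$, every continuous functional on $A^\gamma_q$ converges along scaling functions that shrink to a point. Functionals thus have atoms, as measures do, and an isomorphism has to match the atoms on the two domains.

Several earlier ideas are related. The spaces of Pisier and Xu [13], interpolating between bounded sequences and sequences of bounded variation, model piling up at a single point. Argyros, Manoussakis and Petrakis [2] showed that James function spaces in dimension $d>1$ do not embed in the univariate one. They also found a quotient of the univariate dual indexed by points, which is analogous to our atoms. Recovering dimension from the supports of functionals is familiar from Pavlovskii [10] and Pestov [11], who work with the topology of pointwise convergence, where functionals are finitely supported. Bourdon and Pajot [4] proved the quasisymmetric invariance of critical Besov spaces, and Bourdon [3] recovered such maps from isomorphisms of Besov *algebras*. Our operators are only assumed to be linear and bounded.

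Section 2 describes the setting, and Section 3 states the results. Section 4 develops the atoms of functionals. The main proofs are in Section 5, and a representation lemma is proved in the appendix.

All functions are real, and $\|\cdot\|$ is the uniform norm. The letter $c$ denotes positive constants that may change from line to line. Primes mark objects belonging to a second MRA or system.

## 2 Preliminaries

### 2.1 Multiresolution analyses

Let $\Omega\subset\mathbb R^d$ be the closure of a bounded connected open set. An MRA $\mathcal M$ is a sequence $V_0\subset V_1\subset\cdots$ with dense union in $C(\Omega)$ and with bases $\{\phi_\theta\}_{\theta\in\Theta_m}$, $\|\phi_\theta\|\le1$. As in [5], an index $\theta$ also denotes a set containing $\operatorname{supp}\phi_\theta$, and $l(\theta)=m$ is its level. We need only the following part of the hypotheses of [5, §2.1], with constants $\nu\ge1$ and $0<r,\delta_0<1$.

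**(M1)** There are nested finite partitions $\mathcal P_m$ of $\Omega$ into compact connected cells with disjoint interiors. Each cell is understood to be the closure of its interior. A child $J$ of a cell $I$ satisfies $|J|\le r|I|$.

**(M2)** Each $\theta\in\Theta_m$ is a connected union of at most $\nu$ cells of $\mathcal P_m$. Each such cell lies in at most $\nu$ sets $\theta\in\Theta_m$.

**(M3)** The coefficients of $v=\sum_{\theta\in\Theta_m}c_\theta(v)\phi_\theta$ satisfy $|c_\theta(v)|\le\nu\|v\|_{L_\infty(\theta)}$. Each $\phi_\theta$, $\theta\in\Theta_m$, is a combination of at most $\nu$ functions $\phi_\eta$ with $\eta\in\Theta_{m+1}$, $\eta\subset\theta$.

**(M4)** If $v\in V_m$, $I\in\mathcal P_m$, $E\subset I$ and $|E|\le\delta_0|I|$, then $\|v\|_{L_\infty(I)}\le\nu\|v\|_{L_\infty(I\setminus E)}$.

By (M1) and (M2), all but at most $\nu$ basis functions of level $m$ vanish on a given cell of $\mathcal P_m$.

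Part of our argument needs even less. Let $\Omega$ be any compact metric space without isolated points. We call a countable family $\Phi\subset C(\Omega)$ *localized* if:

**(L1)** For each $\varepsilon>0$, only finitely many members have a support of diameter $>\varepsilon$.

**(L2)** There is $c_*$ such that for every $x\in\Omega$ there are multiples $u^x_m$ of members of $\Phi$ with $u_m^x(x)=1$, $\|u^x_m\|\le c_*$, and supports shrinking to $x$.

An example is the *tree system* of indicators of the dyadic pieces of the Cantor set.

**Lemma 2.1.** *The scaling functions of an MRA form a localized family.*

**Proof:** If the diameters of the cells did not tend to zero, some nested sequence of cells would intersect in an infinite continuum $K$. The restrictions $V_m|_K$ increase and have dimension at most $\nu$. Their union could not be dense in $C(K)$. Together with (M2), this proves (L1).

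Choose $v\in V_{m_0}$ with $\|v-1\|\le1/2$, and expand it on a level $m\ge m_0$. By (M3), some $\theta\in\Theta_m$ has $|\phi_\theta(x)|\ge1/(3\nu^2)$. This gives (L2). □

### 2.2 Regular MRAs and examples

We call an MRA *regular* if there are a metric $\rho$ inducing the topology of $\Omega$ and constants $0<\kappa<1$, $s,Q>0$, $C\ge1$ with the following properties. Balls and diameters refer to $\rho$.

**(R1)** For $\theta\in\Theta_m$ we have $C^{-1}\kappa^m\le\operatorname{diam}\theta\le C\kappa^m$. A closed ball of radius $t\kappa^m$, $t\ge1$, meets at most $Ct^Q$ of these sets.

**(R2)** $|\phi_\theta(x)-\phi_\theta(y)|\le C(\kappa^{-l(\theta)}\rho(x,y))^s$.

**(R3)** The $\phi_\theta$ and their refinement coefficients are nonnegative, and $\sum_{\theta\in\Theta_m}\phi_\theta=1$.

**(R4)** For each interior point $x_0$ there is $r_0>0$ such that any distinct $x,z\in B(x_0,r_0)$ satisfy two conditions. They are joined by a curve of diameter at most $C\rho(x,z)$. Moreover, $z$ is joined to the complement of $B(x_0,r_0)$ by a curve avoiding $B(x,\rho(x,z)/C)$.

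By (R1), the space $(\Omega,\rho)$ is doubling.

**Courant elements.** On uniformly refined triangulations of a polygon they are regular, with the Euclidean metric.

**Tensor product splines.** Let $2\le a_1\le\dots\le a_d$ and $k\ge2$ be integers. Let $\mathcal S(\mathbf a,k)$ be the MRA of tensor product B-splines of order $k$ on $[0,1]^d$. On level $m$ the $i$-th variable has simple interior knots $ja_i^{-m}$ and $k$-fold end knots. Put
$$\alpha_i=\frac{\log a_i}{\log a_1},\qquad \rho_\alpha(x,y)=\max_i|x_i-y_i|^{1/\alpha_i}.\tag{2.1}$$
Standard properties of B-splines give (M1)–(M4) and (R1)–(R3), with $\kappa=1/a_1$, $s=1$ and $Q=\sum_i\alpha_i$. For (R4), use the segment $[x,z]$ and its continuation beyond $z$.

An embedding $h$ of metric spaces is *quasisymmetric* if, for some homeomorphism $\Psi$ of $[0,\infty)$,
$$\rho'(hx,hy)\le\Psi\big(\rho(x,y)/\rho(x,z)\big)\,\rho'(hx,hz),\qquad x\ne z.$$
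It is *weakly quasisymmetric* if $\rho(x,y)\le\rho(x,z)$ implies $\rho'(hx,hy)\le H\rho'(hx,hz)$ for a constant $H$. We use three facts from [15] and [8, Chapters 10–11].

- The inverse of a quasisymmetric map is quasisymmetric.
- A weakly quasisymmetric embedding of a connected doubling space into a doubling space is quasisymmetric.
- On a connected space one may take $\Psi(t)=ct^\beta$ for $t\le1$, with some $\beta>0$.

### 2.3 Approximation spaces

Let $\Sigma_n$ consist of the combinations of at most $n$ members of $\Phi$, and put $\sigma_n(f)=\inf_{g\in\Sigma_n}\|f-g\|$. The space $A=A^\gamma_q(\Phi)$, written $A^\gamma_q(\mathcal M)$ for an MRA, is defined by
$$\|f\|_A=\|f\|+\big\|(2^{k\gamma}\sigma_{2^k}(f))_{k\ge0}\big\|_{\ell_q}<\infty .$$
It is a quasi-Banach space, and
$$\sigma_n(f)\le cn^{-\gamma}\|f\|_A,\qquad \|g\|_A\le cn^\gamma\|g\|\quad(g\in\Sigma_n).\tag{2.2}$$
The representation theorem [12] states that
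$$\|f\|_A\approx\inf\Big\{\big\|(2^{k\gamma}\|v_k\|)_{k\geq0}\big\|_{\ell_q}:\ f=\sum_kv_k,\ v_k\in\Sigma_{2^k}\Big\}.\tag{2.3}$$
For $q<\infty$, applying (2.3) to the tails shows that such series converge in $A$. We also use the interpolation identity [6, Chapter 7]
$$(C(\Omega),A^\gamma_q)_{\vartheta,2}=A^{\vartheta\gamma}_2,\qquad0<\vartheta<1.\tag{2.4}$$

The next lemma is a variant of the Bernstein estimate [5, Theorem 4.2]. Its proof is in the appendix.

**Lemma 2.2.** *In an MRA, each $g\in\Sigma_n$ has a representation $g=\sum_{\theta\in\Lambda}a_\theta\phi_\theta$ with $\#\Lambda\le cn$ and $|a_\theta|\le c\|g\|$.*

## 3 Isomorphisms of approximation spaces

Let $A=A^\gamma_q(\Phi)$ and $A'=A^{\gamma'}_{q'}(\Phi')$ be generated by localized families. Consider the following condition.

**(F)** *We have $0<\gamma,\gamma'<1$ and $1<q,q'<\infty$, and there are bounded linear operators $T:A\to A'$ and $S:A'\to C(\Omega)$ with $STf=f$ for all $f\in A$.*

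In this range of parameters, (F) holds whenever $A$ is isomorphic to a complemented subspace of $A'$. The basic result says that $T$ then acts, on suitable open sets, almost as a change of variable.

**Theorem 3.1.** *Assume (F), and let $n\in\mathbb N$ and $\delta>0$. Every nonempty open subset of $\Omega$ contains a nonempty open set $U$ with the following property. There are a continuous injection $h:U\to\Omega'$ and a number $b\ne0$ such that*
$$|Tf(h(x))-bf(x)|\le\delta|b|\,\|f\|\qquad(x\in U,\ f\in\Sigma_n,\ \operatorname{supp}f\subset U).\tag{3.1}$$

An open subset of $\mathbb R^d$ has no continuous injection into $\mathbb R^{d'}$ with $d'<d$, nor into the Cantor set. This gives the first consequence.

**Corollary 3.2.** *Let $\Phi$ come from an MRA in $\mathbb R^d$, and assume (F). Then $\Phi'$ is not the tree system. If $\Phi'$ comes from an MRA in $\mathbb R^{d'}$, then $d\le d'$. In particular, for $0<\gamma<1$ and $1<q<\infty$, the isomorphism type of $A^\gamma_q(\mathcal M)$ determines $d$.*

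For regular MRAs the map $h$ also respects the shapes of the supports.

**Theorem 3.3.** *If $\mathcal M$ and $\mathcal M'$ are regular and (F) holds, then some nonempty open subset of $(\Omega,\rho)$ embeds quasisymmetrically in $(\Omega',\rho')$.*

The following converse shows that quasisymmetry is the appropriate notion.

**Theorem 3.4.** *Let $\mathcal M$ and $\mathcal M'$ be regular, and let $h:\Omega\to\Omega'$ be a quasisymmetric homeomorphism. Choose $\beta>0$ so that $h$ and $h^{-1}$ admit $\Psi(t)=ct^\beta$ for $t\le1$. If*
$$0<\gamma<\beta\min\{s/Q',\,s'/Q\},\qquad0<q\le\infty,$$
*then $f\mapsto f\circ h^{-1}$ is an isomorphism of $A^\gamma_q(\mathcal M)$ onto $A^\gamma_q(\mathcal M')$.*

For splines the necessary and the sufficient conditions meet.

**Theorem 3.5.** *Let $0<\gamma<1$ and $1<q<\infty$. If $A^\gamma_q(\mathcal S(\mathbf a,k))$ and $A^\gamma_q(\mathcal S(\mathbf a',k'))$ are isomorphic, then $d=d'$ and the exponents in (2.1) satisfy $\alpha=\alpha'$. Conversely, if $d=d'$, $\alpha=\alpha'$ and $\gamma<1/\sum_i\alpha_i$, then the two spaces coincide.*

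For example, bilinear splines on the square with dilations $(2,a)$, $a=2,3,\dots$, generate pairwise nonisomorphic spaces.

For operators that are also bounded in the uniform norm, the restrictions on the parameters disappear.

**Corollary 3.6.** *Let $T:C(\Omega)\to C(\Omega')$ be a bounded linear operator with a bounded linear left inverse. Suppose $T$ maps $A^\gamma_q(\mathcal M)$ into $A^{\gamma'}_{q'}(\mathcal M')$ for some $\gamma,\gamma'>0$ and $0<q,q'\le\infty$. Then $d\le d'$. If both MRAs are regular, the conclusion of Theorem 3.3 holds.*

**Proof:** By the closed graph theorem, $T$ is bounded between the two approximation spaces. By (2.4), it is bounded from $A_2^{\vartheta\gamma}(\mathcal M)$ to $A_2^{\vartheta\gamma'}(\mathcal M')$. For small $\vartheta$ this is (F). □

Thus no Milutin isomorphism of $C([0,1]^2)$ onto $C[0,1]$ carries a class of algebraic rate, however fast, into a class of algebraic rate, however slow.

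Finally, the slow spaces have no description by an unconditional sequence norm. The analogous phenomenon is well known for spaces of James type, cf. [1, 13].

**Theorem 3.7.** *For a localized family, $0<\gamma<1$ and $1<q<\infty$, the space $A^\gamma_q$ is not isomorphic to a subspace of a Banach space with an unconditional basis.*

**Remark 3.8.** We do not decide whether the space $A^\gamma_q$ alone determines $d$ when $\gamma=1$, or when $\gamma<1$ and $q\notin(1,\infty)$. Nor do we classify the spline spaces with $\alpha=\alpha'$ and $\gamma\ge1/\sum_i\alpha_i$.

## 4 Linear functionals on the approximation spaces

In this section $\Phi$ is localized and $A=A^\gamma_q(\Phi)$, with $0<\gamma<1$ and $1<q<\infty$. We first show that a continuous functional hardly sees the tail of a representation (2.3).

**Lemma 4.1.** *For each $\lambda\in A^*$ there are numbers $\omega_K\to0$ with the following properties.*

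*(a) If $v\in\Sigma_{2^K}$, then $|\lambda(v)|\le\omega_K2^{K\gamma}\|v\|$.*

*(b) For every $f\in A$ there is $P\in\Sigma_{2^K}$ with*
$$\|f-P\|\le c2^{-K\gamma}\|f\|_A,\qquad|\lambda(f-P)|\le c\,\omega_K\|f\|_A .$$

**Proof:** Put $e_k=\sup\{|\lambda(v)|:v\in\Sigma_{2^k},\ \|v\|\le2^{-k\gamma}\}$, which is finite by (2.2). Choose admissible $v_k$ with $\lambda(v_k)\ge e_k/2$. For finitely supported $t_k\ge0$, (2.3) gives
$$\sum_kt_ke_k\le2\lambda\Big(\sum_kt_kv_k\Big)\le c\|(t_k)\|_{\ell_q}.$$
Hence $(e_k)\in\ell_{q^*}$, where $q^*<\infty$ is the conjugate exponent. Set $\omega_K=\|(e_k)_{k\ge K}\|_{\ell_{q^*}}$. Then (a) is immediate.

For (b), take a nearly optimal representation of $f$ in (2.3), and let $P$ be the sum of its terms with $k<K$. The series converges in $A$, so Hölder’s inequality gives both estimates. □

We say that $(f_j)$ *concentrates at* $x$ if it is uniformly bounded, lies in a fixed $\Sigma_n$, and every neighborhood of $x$ contains $\operatorname{supp}f_j$ for all large $j$.

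**Lemma 4.2.** *For $\lambda\in A^*$ and $x\in\Omega$ there is a number $\lambda\{x\}$ such that*
$$\lambda(f_j)-\lambda\{x\}f_j(x)\to0\tag{4.1}$$
*for every sequence concentrating at $x$. For distinct points $x_1,\dots,x_l$ with $l\le2^K$,*
$$\sum_i|\lambda\{x_i\}|\le c_*\omega_K2^{K\gamma}.\tag{4.2}$$
*In particular, $\lambda\{x\}\ne0$ for at most countably many $x$.*

**Proof:** Suppose first that $f_j(x)=0$ for all $j$. We claim that $\lambda(f_j)\to0$. Otherwise, after scaling, changing signs and passing to a subsequence, we have $\|f_j\|\le1$ and $\lambda(f_j)\ge\varepsilon>0$. Each finite sum $\sum_{i<j}|f_i|$ is continuous and vanishes at $x$. Passing to a further subsequence, we may assume that it is at most $1$ on $\operatorname{supp}f_j$.

At any point, considering the last nonzero term shows that $|f_1+\dots+f_N|\le2$. By (2.2),
$$N\varepsilon\le\lambda(f_1+\dots+f_N)\le c(nN)^\gamma ,$$
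which is impossible for large $N$ because $\gamma<1$. This proves the claim.

Applied to differences of the functions $u^x_m$, the claim shows that $\lambda(u_m^x)$ is a Cauchy sequence. Let $\lambda\{x\}$ be its limit. Applied to $f_j-f_j(x)u^x_j$, the claim gives (4.1).

For (4.2), apply Lemma 4.1(a) to $\sum_i\pm u_m^{x_i}$, whose terms have disjoint supports for large $m$, and let $m\to\infty$. Since $\gamma<1$, (4.2) allows only finitely many points with $|\lambda\{x\}|>\varepsilon$. □

We call the points with $\lambda\{x\}\ne0$ the *atoms* of $\lambda$. Statement (4.1) is equivalent to the following one. For all $n$ and $\varepsilon>0$, the point $x$ has a neighborhood $G$ such that
$$|\lambda(f)-\lambda\{x\}f(x)|\le\varepsilon\|f\|\qquad(f\in\Sigma_n,\ \operatorname{supp}f\subset G).\tag{4.3}$$

**Lemma 4.3.** *Every uniformly bounded sequence in $\Sigma_n$ has a subsequence of the form*
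$$P_j=w_j+\sum_{i=1}^lt_{i,j},\qquad l\le n.$$
*Here $w_j\to w$ in a finite dimensional space $W\subset\Sigma_n$, and the sequences $(t_{i,j})_j$ concentrate at distinct points $y_1,\dots,y_l$.*

**Proof:** Write each function as a sum of $n$ terms. Pass to a subsequence along which, in each position, the index is either constant or never repeats. In the latter case, by (L1), we may assume that the supports converge to a point. Let $w_j$ collect the terms with constant indices, and let $W$ be the span of those members of $\Phi$. Let $t_{i,j}$ collect the terms whose supports converge to $y_i$.

Since $\Omega$ has no isolated points, there is a finite set $Y$, containing no $y_i$, such that $\max_Y|\cdot|$ is a norm on $W$. For large $j$ we have $w_j=P_j$ on $Y$. Thus $(w_j)$ is bounded, and we may assume that it converges. The $t_{i,j}$ eventually have disjoint supports, so they are bounded as well. □

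The next statement plays the role of the dominated convergence theorem.

**Proposition 4.4.** *Let $(g_j)$ be bounded in $A$ and converge pointwise to a function $F$ that vanishes on a dense set. If $\lambda\in A^*$ and $F$ vanishes at all atoms of $\lambda$, then $\lambda(g_j)\to0$.*

**Proof:** The hypotheses pass to subsequences, so it suffices to show that $\liminf|\lambda(g_j)|=0$. Fix $K$ and put $\varepsilon=2^{-K\gamma}$. The constants below do not depend on $K$. Lemma 4.1(b) gives $P_j\in\Sigma_{2^K}$ with
$$\|g_j-P_j\|\le c\varepsilon,\qquad|\lambda(g_j-P_j)|\le c\,\omega_K.$$
Pass to a subsequence as in Lemma 4.3.

Outside $\{y_1,\dots,y_l\}$ we have $P_j\to w$ pointwise, hence $|F-w|\le c\varepsilon$. A dense set remains dense after the removal of finitely many points, and $w$ is continuous. Therefore $\|w\|\le c\varepsilon$, and Lemma 4.1(a) gives
$$\lim_j|\lambda(w_j)|=|\lambda(w)|\le c\,\omega_K.$$

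For large $j$ we have $t_{i,j}(y_i)=P_j(y_i)-w_j(y_i)$. Thus $\limsup_j|t_{i,j}(y_i)-F(y_i)|\le c\varepsilon$. Since $F(y_i)\lambda\{y_i\}=0$, (4.1) and (4.2) yield
$$\limsup_j\sum_i|\lambda(t_{i,j})|\le c\varepsilon\sum_i|\lambda\{y_i\}|\le c\,\omega_K .$$
Adding the three contributions gives $\liminf|\lambda(g_j)|\le c\,\omega_K$. Now let $K\to\infty$. □

## 5 Proof of the main results

**Proof of Theorem 3.1:** Let $c_*$ serve in (L2) for both families. We may assume that $\delta<1/(2c_*)$. Define $\lambda_y\in A^*$ and $\mu_x\in(A')^*$ by
$$\lambda_y(f)=Tf(y),\qquad\mu_x(g)=Sg(x).$$
Let $D\subset\Omega'$ be countable and dense. Let $Z\subset\Omega$ be the countable set of all atoms of the functionals $\lambda_y$, $y\in D$.

Fix $x\notin Z$. By (2.2), the functions $g_m=Tu^x_m$ are bounded in $A'$. By (4.1), they converge pointwise to $F(y)=\lambda_y\{x\}$, which vanishes on $D$. On the other hand, $\mu_x(g_m)=u^x_m(x)=1$. Proposition 4.4 therefore provides a point $y\in\Omega'$ with
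$$\lambda_y\{x\}\ne0\qquad\text{and}\qquad\mu_x\{y\}\ne0.\tag{5.1}$$

Let $a,b$ be nonzero rationals, and let $G,G'$ belong to countable bases of open sets in $\Omega,\Omega'$. Denote by $R(a,b,G,G')$ the set of pairs $(x,y)\in G\times G'$ such that
$$|Tf(y)-bf(x)|\le\delta|b|\,\|f\|\qquad(f\in\Sigma_n,\ \operatorname{supp}f\subset G),$$
$$|Sg(x)-ag(y)|\le\delta|a|\,\|g\|\qquad(g\in\Sigma'_1,\ \operatorname{supp}g\subset G').$$
Every pair satisfying (5.1) lies in one of these countably many sets. Indeed, choose $b$ close to $\lambda_y\{x\}$ and $a$ close to $\mu_x\{y\}$, and apply (4.3).

Each set $R$ is closed in $G\times G'$, hence is a countable union of compact sets. It is also the graph of an injective map. To see this, suppose that $(x_1,y),(x_2,y)\in R$ with $x_1\ne x_2$. Test the first inequality at both pairs with a function $u^{x_1}_m$ supported in $G\setminus\{x_2\}$. This gives $|b|\le2\delta c_*|b|$, a contradiction. In the same way, the second inequality excludes two pairs with the same first coordinate.

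A compact graph is the graph of a continuous map. Thus $\Omega\setminus Z$ is covered by countably many compact sets, each carrying a continuous injection $h$ whose graph lies in some $R$. The points of $Z$ are nowhere dense. By Baire’s theorem, one of these compact sets contains a nonempty open subset $U$ of the prescribed open set. Since $U\subset G$, the first inequality gives (3.1). □

For Theorem 3.3 we need to know that few terms cannot separate two continua which nearly touch.

**Lemma 5.1.** *In a regular MRA, for all $n$ and $M$ there is $\psi>0$ with the following property. Let $g\in\Sigma_n$ with $\|g\|\le M$. If $g\ge3/4$ on a continuum $E_1$ and $g\le1/4$ on a continuum $E_2$, then*
$$\operatorname{dist}(E_1,E_2)\ge\psi\min\{\operatorname{diam}E_1,\operatorname{diam}E_2\}.$$

**Proof:** Represent $g$ as in Lemma 2.2, and let $\Delta$ be the smaller diameter. Suppose that the distance is less than $\psi\Delta$ and is attained at $e_0\in E_1$. Fix a large integer $L$, depending only on $n$, $M$ and the MRA.

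Each $\theta\in\Lambda$ has its level within $L$ of only $2L+1$ integers. So if $\psi$ is small enough, there is an integer $m$ such that
$$\psi\Delta\le\kappa^m\le\Delta/4,\qquad|l(\theta)-m|>L\quad(\theta\in\Lambda).$$
The function $\rho(e_0,\cdot)$ takes every value in $[\kappa^m,2\kappa^m]$ on each of $E_1$ and $E_2$. On the sets $\theta\in\Lambda$ with $l(\theta)>m+L$, its values have total measure at most $cn\kappa^{m+L}<\kappa^m$.

Hence there are $e_1\in E_1$ and $e_2\in E_2$, outside all these sets, with $\rho(e_1,e_2)\le4\kappa^m$. Only levels below $m-L$ contribute to $g$ at these points. By (R2),
$$\tfrac12\le g(e_1)-g(e_2)\le cM\sum_{l<m-L}\kappa^{s(m-l)}\le cM\kappa^{sL}.$$
This is false for large $L$. □

**Proof of Theorem 3.3:** Apply Theorem 3.1 inside the interior of $\Omega$, with $\delta=1/8$ and an integer $n\ge C(C/\kappa)^Q$. Fix $x_0\in U$ and $r_1\le r_0$ such that the closed ball of radius $r_1$ about $x_0$ lies in $U$. Let $\Gamma$ be the corresponding sphere. Choose a small Euclidean ball $U_0$ about $x_0$ with
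$$\operatorname{diam}h(U_0)\le\operatorname{dist}(h(U_0),h(\Gamma)).\tag{5.2}$$
Put $c_0=1/(4C^2)$. We first show that, if $U_0$ is small enough, there is $H$ such that
$$\rho(x,y)\le c_0\rho(x,z)\ \Longrightarrow\ \rho'(hx,hy)\le H\rho'(hx,hz)\qquad(x,y,z\in U_0).\tag{5.3}$$

We may assume that $y\ne x$. Let $t=\rho(x,z)$. By (R4), a curve $E_1$ of diameter at most $t/(4C)$ joins $x$ to $y$. Also by (R4), a curve $E_2\subset U$ joins $z$ to $\Gamma$ and avoids $B(x,t/C)$. Let $m$ be the first level with $C\kappa^m\le t/(4C)$, and set
$$f=\sum_{\theta\in\Theta_m,\ \theta\cap E_1\ne\emptyset}\phi_\theta .$$
By (R1) and (R3), we have $f\in\Sigma_n$, $0\le f\le1$, and $f=1$ on $E_1$. The support of $f$ lies within distance $t/(2C)$ of $x$. It is therefore contained in $U$ and misses $E_2$.

By (3.1), the function $b^{-1}Tf$ is within $1/8$ of $1$ on $h(E_1)$ and within $1/8$ of $0$ on $h(E_2)$. Its norm in $A'$ is bounded independently of $x,y,z$. By (2.2), it can be approximated within $1/8$ using a fixed number of terms. Lemma 5.1 in $\mathcal M'$ and (5.2) now give
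$$\rho'(hx,hz)\ge\operatorname{dist}(hE_1,hE_2)\ge\psi\min\{\operatorname{diam}hE_1,\operatorname{diam}hE_2\}\ge\psi\,\rho'(hx,hy).$$
This proves (5.3).

We conclude with a packing argument of the kind used in [15]. Put $B=1+1/c_0$. Suppose that $x,y,z\in U_0$, $x\neq z$, and
$$\rho'(hx,hy)\le R:=\rho'(hx,hz),\qquad\rho(x,y)\ge B^{N+1}\rho(x,z).$$
Since $U_0$ is connected, it contains points $p_1,\dots,p_N$ with $\rho(x,p_j)=B^j\rho(x,z)$. Applying (5.3) to $(x,p_j,y)$ and to $(x,z,p_j)$ gives
$$R/H\le\rho'(hx,hp_j)\le HR.$$
For $j<l$ we have $\rho(p_j,x)\le c_0\rho(p_j,p_l)$, so (5.3) also gives $\rho'(hp_j,hp_l)\ge R/H^2$. As $\Omega'$ is doubling, $N$ is bounded by a constant.

Thus $h^{-1}$ is weakly quasisymmetric on the connected doubling space $h(U_0)$. By the facts recalled in §2.2, $h|_{U_0}$ is quasisymmetric. □

**Proof of Theorem 3.4:** We identify $\Omega'$ with $\Omega$ by means of $h$, and write $\operatorname{diam}'$ for diameters in $\rho'$. By symmetry, one inclusion suffices. Put $\gamma_0=\beta s/Q'$. The main step is the estimate
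$$\sigma'_{tn}(g)\le ct^{-\gamma_0}\|g\|\qquad(g\in\Sigma_n,\ t\in\mathbb N).\tag{5.4}$$
We obtain it by a version of the pushing step of [5, §5.1].

Let $\|g\|\le1$, represent $g$ as in Lemma 2.2, and fix $0<\varepsilon\le1/2$. For $\theta\in\Lambda$, let $j(\theta)$ be the first level $j\ge0$ with $C'(\kappa')^j\le\varepsilon\operatorname{diam}'\theta$. Define
$$\Xi=\Theta'_0\cup\bigcup_{\theta\in\Lambda}\{\xi\in\Theta'_{j(\theta)}:\xi\cap\theta\ne\emptyset\},\qquad G_j=\sum_{j(\theta)\le j}a_\theta\phi_\theta .$$
By (R1) for $\mathcal M'$, we have $\#\Xi\le cn\varepsilon^{-Q'}$.

Let $\xi\in\Theta'_j$, and let $\theta\in\Lambda$ meet $\xi$, with $j(\theta)\le j$. Then $\operatorname{diam}'\xi\le\varepsilon\operatorname{diam}'\theta$. Choose $x\in\xi\cap\theta$ and $z\in\theta$ with $\rho'(x,z)\ge\frac12\operatorname{diam}'\theta$. Quasisymmetry of $h^{-1}$, applied to $(x,y,z)$ with $y\in\xi$, gives
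$$\operatorname{diam}\xi\le c\varepsilon^\beta\kappa^{l(\theta)}.$$
By (R1), there are boundedly many such $\theta$ on each level. Summing (R2) over the levels that occur, we obtain
$$\operatorname{osc}_\xi G_j\le c_1\varepsilon^{\beta s}\qquad(\xi\in\Theta'_j).\tag{5.5}$$

We define $W_j=\sum_{\xi\in\Theta'_j}w_\xi\phi'_\xi$ recursively, starting from $W_{-1}=0$. First rewrite $W_{j-1}$ on level $j$. Then, for each $\xi\in\Xi\cap\Theta'_j$, replace its coefficient by the value of $G_j$ at some point of $\xi$. Clearly $W_j\in\Sigma'_{\#\Xi}$. We claim that
$$|w_\xi-G_j(x)|\le c_1\varepsilon^{\beta s}\qquad(x\in\xi\in\Theta'_j).$$
For $\xi\in\Xi$ this is (5.5). For $\xi\notin\Xi$ we have $G_j=G_{j-1}$ on $\xi$. Moreover, by (R3), $w_\xi$ is then a convex combination of coefficients $w_\zeta$ with $\xi\subset\zeta\in\Theta'_{j-1}$. The claim follows by induction.

For large $j$ we have $G_j=g$, so (R3) gives $\|g-W_j\|\le c_1\varepsilon^{\beta s}$. Choosing $\varepsilon$ of order $t^{-1/Q'}$ proves (5.4) for large $t$. For bounded $t$ the estimate is trivial.

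Now let $f=\sum v_k$ be as in (2.3), and choose $\vartheta<1$ with $\gamma<\vartheta\gamma_0$. For $k\le K$, apply (5.4) to $v_k$ with $t=\lceil2^{\vartheta(K-k)}\rceil$. This uses at most $c2^K$ terms in total, and
$$\sigma'_{c2^K}(f)\le c\sum_{k\le K}2^{-\vartheta\gamma_0(K-k)}\|v_k\|+\sum_{k>K}\|v_k\|.$$
After multiplication by $2^{K\gamma}$, the right side is bounded by the convolution of $(2^{k\gamma}\|v_k\|)$ with an exponentially decaying sequence. Taking $\ell_q$ quasi-norms gives $\|f\|_{A^\gamma_q(\mathcal M')}\le c\|f\|_{A^\gamma_q(\mathcal M)}$. □

**Proof of Theorem 3.5:** If $\alpha=\alpha'$, the two metrics coincide. Theorem 3.4 then applies to the identity, with $\beta=s=s'=1$ and $Q=Q'=\sum\alpha_i$.

Suppose conversely that the spaces are isomorphic. Corollary 3.2 gives $d=d'$. Theorem 3.3 gives a quasisymmetric embedding $h$ of a neighborhood of some point $x_0$ of $(\mathbb R^d,\rho_\alpha)$ into $(\mathbb R^d,\rho_{\alpha'})$. The dilation $D_tx=(t^{\alpha_i}x_i)_i$ multiplies $\rho_\alpha$ by $t$, and $D'_t$ does the same for $\rho_{\alpha'}$. Fix $e\ne0$ and put
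$$h_j(x)=D'_{t_j}\big(h(x_0+D_{1/j}x)-h(x_0)\big),$$
where $t_j$ is chosen so that $\rho_{\alpha'}(0,h_j(e))=1$.

These maps are quasisymmetric with a common $\Psi$, and their domains exhaust $\mathbb R^d$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a quasisymmetric embedding of $\mathbb R^d$. The limit is proper, so its range is closed. By invariance of domain its range is also open, so it is onto.

We now use the theorem of Xie [16, Theorem 1.1] for diagonal matrices. It states that $(\mathbb R^d,\rho_\alpha)$ and $(\mathbb R^d,\rho_{\alpha'})$ are quasisymmetrically homeomorphic only if the ordered tuples $\alpha$ and $\alpha'$ are proportional. (The quasi-metric used there is bi-Lipschitz equivalent to $\rho_\alpha$.) Since $\alpha_1=\alpha'_1=1$, we obtain $\alpha=\alpha'$. □

**Proof of Theorem 3.7:** Fix $x\in\Omega$. By Lemma 4.2, the sequence $(u_m^x)$ is weakly Cauchy. Subspaces of a Banach space with an unconditional basis have Pełczyński’s property (u) [1, §3.5]. If $A$ were isomorphic to such a subspace, there would therefore be $z_j\in A$ such that

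- all finite subsums of $\sum z_j$ are bounded in $A$, and
- $u^x_m-\sum_{j\le m}z_j\to0$ weakly.

In particular, $\sum_jz_j$ converges absolutely at every point, with sum $1$ at $x$ and $0$ elsewhere.

Let $\varepsilon=1/20$, and choose $m_1$ with $\sum_{j>m_1}|z_j(x)|<\varepsilon$. Given $m_i$, choose $y_i\ne x$ within distance $1/i$ of $x$, and then $m_{i+1}>m_i$, such that
$$\sum_{j\le m_i}|z_j(y_i)-z_j(x)|<\varepsilon,\qquad\sum_{j>m_{i+1}}|z_j(y_i)|<\varepsilon .$$
At $y_i$, the sum over the block $J_i=(m_i,m_{i+1}]$ is within $3\varepsilon$ of $-1$. The remaining terms with $j>m_1$ have absolute sum at most $3\varepsilon$. Hence
$$F=\sum_{i\text{ even}}\ \sum_{j\in J_i}z_j$$
satisfies $F(y_i)\le-1+6\varepsilon$ for even $i$ and $|F(y_i)|\le3\varepsilon$ for odd $i$.

However, $F$ is the pointwise limit of a bounded sequence in $A$. By (2.2) and Lemma 4.3, for every $\varepsilon'>0$ it is within $\varepsilon'$ of a continuous function outside a finite set. Since $y_i\to x$ and $y_i\ne x$, the sequence $F(y_i)$ must converge. This is a contradiction. □

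## 6 Appendix

**Proof of Lemma 2.2:** Write $g=\sum_{\theta\in\Lambda_0}b_\theta\phi_\theta$ with $\#\Lambda_0\le n$, and let $g_m$ be the sum of the terms of level at most $m$. Let $\mathcal K$ be the set of cells that make up the sets $\theta\in\Lambda_0$ in (M2). Then $\#\mathcal K\le\nu n$.

Call a cell $I$ *crowded* if the measures of its proper descendants in $\mathcal K$ add up to more than $\delta_0|I|$. By (M1), the number of crowded cells is at most
$$\delta_0^{-1}\sum_{J\in\mathcal K}\ \sum_{I\supsetneq J}\frac{|J|}{|I|}\le\frac{\nu n}{\delta_0(1-r)} .$$
If $I\in\mathcal P_m$ is not crowded, then $g_m=g$ on $I$ outside a set of measure at most $\delta_0|I|$. By (M4), $\|g_m\|_{L_\infty(I)}\le\nu\|g\|$.

Let $\mathcal B$ consist of the indices $\theta$ that contain a crowded cell of their own level. Then $\#\mathcal B\le cn$. Put $\tilde g_{-1}=0$ and
$$\tilde g_m=g_m-\sum_{\theta\in\mathcal B\cap\Theta_m}c_\theta(g_m)\phi_\theta .$$
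By (M3), all coefficients of $\tilde g_m$ on level $m$ are at most $\nu^2\|g\|$ in modulus. Hence $\|\tilde g_m\|\le\nu^3\|g\|$. Also $\tilde g_m=g$ for large $m$, so
$$g=\sum_{m\ge0}(\tilde g_m-\tilde g_{m-1}).$$
Expand the $m$-th difference on level $m$. By (M3), its coefficients are bounded by $c\|g\|$. The coefficient of $\phi_\eta$ can be nonzero only if $\eta\in\Lambda_0\cup\mathcal B$, or if $\eta$ occurs in the refinement equation of a member of $\mathcal B$. There are at most $cn$ such indices. □
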